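# A Short Proof of the Elad–Bruckstein Bound for Sparse Representation in Pairs of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two orthonormal bases whose mutual inner products are at most $M$ in absolute value. Elad and Bruckstein proved that a representation using at most $(\sqrt2-0.5)/M$ of their vectors is the sparsest one and is found by $l_1$ minimization. We give a short proof of this theorem and of its finer form, which counts the vectors taken from each basis separately. Two applications of a weighted triangle inequality replace the auxiliary linear programs and Gram matrix estimates of earlier proofs.

## 1 Introduction

Let $\Phi$ and $\Psi$ be $N\times N$ matrices whose columns $\phi_i$ and $\psi_j$ form two orthonormal bases of $\mathbb R^N$, and put

$$M=\max_{i,j}|\langle\phi_i,\psi_j\rangle|>0 .$$

When both bases are available, a signal $S\in\mathbb R^N$ can be written in many ways as

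$$S=\Phi\alpha+\Psi\beta=[\Phi\ \Psi]\gamma,\qquad \gamma=(\alpha,\beta).$$

Write $\|\gamma\|_0$ for the number of nonzero entries of $\gamma$. The most economical representation solves the combinatorial problem

$$(P_0)\qquad \text{Minimize } \|\gamma\|_0\quad\text{subject to}\quad S=[\Phi\ \Psi]\gamma ,$$

and one would like to obtain it from the convex problem

$$(P_1)\qquad \text{Minimize } \|\gamma\|_1\quad\text{subject to}\quad S=[\Phi\ \Psi]\gamma .$$

Donoho and Huo [2] showed that a representation $\gamma$ solves both problems if $\|\gamma\|_0<\frac12(1+1/M)$. Elad and Bruckstein [1] nearly doubled this range for small $M$. Set $K_1=\|\alpha\|_0$ and $K_2=\|\beta\|_0$, and name the bases so that $K_1\le K_2$. Their theorem says that $\gamma$ solves both problems whenever

$$2M^2K_1K_2+MK_2\le 1, \tag{1}$$

and in particular whenever $\|\gamma\|_0\le(\sqrt2-0.5)/M$. Feuer and Nemirovski [3] showed that the condition is sharp in general.

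The proof in [1] asks what fraction of the $l_1$ norm of a null vector of $[\Phi\ \Psi]$ can lie on the support of $\gamma$. It relaxes this question to a linear program in $2N$ variables, passes to the dual, and finds a feasible point in a three-parameter family. Gribonval and Nielsen [4] carried that method over to several bases. Tropp [5] derived the bound from his exact recovery condition by estimating the inverse of a Gram matrix, and [6] extends the result to non-orthogonal pairs. The most elementary earlier treatment known to us is in Elad's book [7, Ch. 4]. It too relaxes the question to a linear program, which it then solves.

We show that there is no need to find the extremal fraction. We bound the changes in $\|\alpha\|_1$ and $\|\beta\|_1$ separately, with a weight that makes one term cancel, and add the two bounds. Condition (1) appears as the sign of the only remaining coefficient.

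Sections 2 and 3 recall known facts, with proofs, and Section 4 inserts the weight into the usual triangle inequality. The new argument consists of lines (6) and (7) in Section 5. No cited result is used in any proof.

## 2 Null Vectors and the Uncertainty Principle

Let $\gamma=(\alpha,\beta)$ and $\tilde\gamma=(\alpha+u,\beta+v)$ be two different representations of $S$. This notation is kept throughout. Then $\Phi u=-\Psi v$, so both $u$ and $v$ are nonzero, and

$$u=-\Phi^T\Psi v,\qquad v=-\Psi^T\Phi u .$$

Every entry of these two matrices is at most $M$ in absolute value. Hence, as in [1, 2],

$$\|u\|_\infty\le M\|v\|_1,\qquad \|v\|_\infty\le M\|u\|_1 . \tag{2}$$

We shall need nothing else about the bases.

Since $\|z\|_1\le\|z\|_0\|z\|_\infty$ for every vector $z$, (2) gives

$$\|u\|_1\le M\|u\|_0\|v\|_1,\qquad \|v\|_1\le M\|v\|_0\|u\|_1 .$$

Multiplying yields the uncertainty principle of [1], namely $\|u\|_0\|v\|_0\ge 1/M^2$. This derivation is well known; see Wigderson and Wigderson [8] for the argument and its history.

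## 3 The Sparsest Representation

Wherever $\gamma$ and $\tilde\gamma$ differ, at least one of them is nonzero. Therefore, again as in [1, 2],

$$\|\gamma\|_0+\|\tilde\gamma\|_0\ \ge\ \|u\|_0+\|v\|_0\ \ge\ 2\sqrt{\|u\|_0\|v\|_0}\ \ge\ \frac2M . \tag{3}$$

Thus $\gamma$ solves $(P_0)$ if $M\|\gamma\|_0\le1$, and it is the only solution if $M\|\gamma\|_0<1$.

## 4 Comparing Representations in the $l_1$ Norm

Suppose a vector $z$ is added to a vector $y$. Off the support of $y$, the absolute value of the $k$-th entry grows by $|z_k|$. On the support it drops by at most $|z_k|$. So for any weight $\theta\in[-1,1]$,

$$\|y+z\|_1-\|y\|_1\ \ge\ \theta\sum_{y_k=0}|z_k|-\sum_{y_k\ne0}|z_k|\ =\ \theta\|z\|_1-(1+\theta)\sum_{y_k\neq0}|z_k| .$$

The last sum has $\|y\|_0$ terms, and hence

$$\|y+z\|_1-\|y\|_1\ \ge\ \theta\|z\|_1-(1+\theta)\,\|y\|_0\,\|z\|_\infty . \tag{4}$$

The case $\theta=1$ is the standard estimate of [2]. Using it in both bases, together with (2), gives

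$$\|\tilde\gamma\|_1-\|\gamma\|_1\ \ge\ (1-2MK_2)\|u\|_1+(1-2MK_1)\|v\|_1 .$$

This proves only the familiar condition $K_1,K_2<1/(2M)$ (compare [9, Lemma 2.1]). It also shows what is wasted: when $K_1$ is small, the positive multiple of $\|v\|_1$ goes unused. We therefore lower $\theta$ in the second basis until that term disappears.

## 5 Obtaining the Elad–Bruckstein Bound

Put $p=MK_1$ and $q=MK_2$, so that $p\le q$. Assume (1), which now reads

$$q(1+2p)\le1 . \tag{5}$$

Then $2p\le1$, since $q\ge p>\frac12$ would violate (5).

**The problem $(P_1)$.** Apply (4) to $\alpha$ with $\theta=1$ and to $\beta$ with $\theta=2p$. By (2),

$$\|\alpha+u\|_1-\|\alpha\|_1\ \ge\ \|u\|_1-2p\,\|v\|_1, \tag{6}$$

$$\|\beta+v\|_1-\|\beta\|_1\ \ge\ 2p\,\|v\|_1-q(1+2p)\,\|u\|_1 . \tag{7}$$

Adding them gives

$$\|\tilde\gamma\|_1-\|\gamma\|_1\ \ge\ \bigl(1-q(1+2p)\bigr)\,\|u\|_1 . \tag{8}$$

So $\gamma$ solves $(P_1)$. Since $u\ne0$, it is the only solution if (5) is strict.

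**The problem $(P_0)$.** We have

$$q(1+2p)\ \le\ 1\ \le\ 1+p(1-2p)\ =\ (1-p)(1+2p).$$

Hence $M\|\gamma\|_0=p+q\le1$, with strict inequality if (5) is strict. By (3), $\gamma$ solves $(P_0)$, uniquely in the strict case.

**The constant $\sqrt2-0.5$.** Instead of (5), suppose that $p+q\le\sqrt2-\frac12$. The arithmetic–geometric mean inequality gives

$$q(1+2p)=2q\left(p+\tfrac12\right)\ \le\ \tfrac12\left(p+q+\tfrac12\right)^2\ \le\ 1 .$$

Equality throughout would force $q=p+\frac12=1/\sqrt2$. Then $K_1/K_2=p/q=1-1/\sqrt2$ would be irrational, which is impossible. So (5) holds strictly.

This completes the proof of the following statement.

> **Theorem (Elad and Bruckstein).** Let $\Phi,\Psi$ be orthonormal bases of $\mathbb R^N$ with $M=\max_{i,j}|\langle\phi_i,\psi_j\rangle|$. Let $S=[\Phi\ \Psi]\gamma$, where $\gamma$ has $K_1$ nonzero entries in one basis and $K_2\ge K_1$ in the other.
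>
> 1. If $2M^2K_1K_2+MK_2\le1$, then $\gamma$ solves both $(P_0)$ and $(P_1)$. If the inequality is strict, $\gamma$ is the unique solution of each.
> 2. If $\|\gamma\|_0\le(\sqrt2-0.5)/M$, then $\gamma$ is the unique solution of each problem.

Uniqueness can fail when equality holds in part 1. For example, take $\Phi=\Psi$ and $S=\psi_1=\phi_1$, with $M=1$, $K_1=0$ and $K_2=1$. The proof applies unchanged in $\mathbb C^N$ if transposes are replaced by conjugate transposes.

We end the section with two remarks that the proof does not need.

*Relation to the original proof.* The inequalities (2) are also the constraints of the linear program in [1], and adding inequalities is an elementary form of weak duality. The saving comes from the choice of multipliers. In [1] the null vector is normalized by $\|u\|_1+\|v\|_1=1$, so the coefficients of the two norms must be balanced. Solving for that balance gives the dual parameter $(1+p)/(1+q)$. In (8) the gain is measured against $\|u\|_1$ alone, so it is enough to cancel $\|v\|_1$, and the weight that does so can be read from (6). The corresponding parameter is $(1+\theta)/2=p+\frac12$. It agrees with that of [1] only when equality holds in (1).

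*More than two bases.* Inequality (4) also gives the $l_1$ recovery theorem of Gribonval and Nielsen [4]. Take $L$ orthonormal bases, and let $M$ bound the absolute inner products between vectors of different bases. Let $\gamma=(\gamma^1,\dots,\gamma^L)$ be a representation, with $p_l=M\|\gamma^l\|_0$ and $p_1\le\dots\le p_L$. If $\gamma+x$ is another representation of the same signal, the argument for (2) gives

$$\|x^l\|_\infty\le M\bigl(\|x\|_1-\|x^l\|_1\bigr).$$

Here we borrow the balanced weights of the dual method, $1+\theta_l=2(1+p_1)/(1+p_l)\in(0,2]$. Then (4) yields

$$\|\gamma^l+x^l\|_1-\|\gamma^l\|_1\ \ge\ (1+2p_1)\|x^l\|_1-2(1+p_1)\frac{p_l}{1+p_l}\,\|x\|_1 .$$

Summing over $l$, we obtain

$$\|\gamma+x\|_1-\|\gamma\|_1\ \ge\ \Bigl(1-2(1+p_1)\sum_{l=2}^L\frac{p_l}{1+p_l}\Bigr)\|x\|_1 .$$

Thus $\gamma$ is the unique $l_1$ minimizer whenever the bracket is positive, which is the condition of [4].

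## 6 Conclusions

For a pair of orthonormal bases, the Elad–Bruckstein theorem follows from the coherence inequalities (2), the triangle inequality, and the arithmetic–geometric mean inequality. The only difference between the elementary $l_1$ condition $K_1,K_2<1/(2M)$ and the sharp condition (1) is one weight. In the basis that carries more of the nonzero coefficients, the gain off the support is counted with weight $2MK_1$ instead of $1$.

## References

[1] M. Elad and A. M. Bruckstein (2002), *A generalized uncertainty principle and sparse representation in pairs of bases*, IEEE Trans. Inform. Theory 48(9), 2558–2567. We follow the manuscript of June 14, 2001.

[2] D. L. Donoho and X. Huo (2001), *Uncertainty principles and ideal atomic decomposition*, IEEE Trans. Inform. Theory 47(7), 2845–2862.

[3] A. Feuer and A. Nemirovski (2003), *On sparse representation in pairs of bases*, IEEE Trans. Inform. Theory 49(6), 1579–1581.

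[4] R. Gribonval and M. Nielsen (2003), *Sparse representations in unions of bases*, IEEE Trans. Inform. Theory 49(12), 3320–3325.

[5] J. A. Tropp (2004), *Greed is good: algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory 50(10), 2231–2242.

[6] P. Kuppinger, G. Durisi and H. Bölcskei (2012), *Uncertainty relations and sparse signal recovery for pairs of general signal sets*, IEEE Trans. Inform. Theory 58(1), 263–277. arXiv:1102.0522.

[7] M. Elad (2010), **Sparse and Redundant Representations**, Springer.

[8] A. Wigderson and Y. Wigderson (2021), *The uncertainty principle: variations on a theme*, Bull. Amer. Math. Soc. 58(2), 225–261. arXiv:2006.11206.

[9] D. L. Donoho and G. Kutyniok (2013), *Microlocal analysis of the geometric separation problem*, Comm. Pure Appl. Math. 66(1), 1–47. arXiv:1004.3006.
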